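# A Complexity Barrier for Stochastic Shortest Path Problems with Signed Costs and Compact Control Sets

Claude

*Autonomous unpublished manuscript*

Bertsekas and Tsitsiklis extended the theory of stochastic shortest paths to models that combine costs of both signs, compact control sets, and improper policies. We determine the computational price of this combination for problems that satisfy their assumptions and whose data are quadratic in a scalar control. If any one of the three features is absent, the optimal costs can be approximated in polynomial time. With all three, approximation to within $1/2$ is PosSLP-hard, even if only one cost is negative and all optimal costs lie in $[-3,3]$. We also prove two unconditional results. On $n$ states, with coefficients of bounded size and bounded common denominator, the worst-case number of successive approximation steps needed for unit accuracy is $2^{2^{n+O(\log n)}}$. A nearly optimal stationary policy may require exponentially many significant digits.

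**1. Introduction.** In a stochastic shortest path problem, a controller selects the transition probabilities of a finite Markov chain so as to reach a destination at least expected cost. A stationary policy is *proper* if it reaches the destination with probability one from every state. Bertsekas and Tsitsiklis [5] assume that a proper policy exists and that every improper one has infinite cost from some state. They allow costs of either sign and compact control sets. They recover the main conclusions of the discounted theory: Bellman's equation has a unique solution, and successive approximation and policy iteration converge to it. The one loss they identify is a geometric rate of convergence.

We ask whether their theory can be made quantitative. A geometric rate does in fact hold under their assumptions (Proposition 3). What cannot be added in general is an efficiency guarantee of the kind available for the earlier models. We show this for *quadratic problems*, in which costs and probabilities are polynomials of degree at most two in a scalar control. For these problems the dynamic programming mapping can be evaluated exactly in polynomial time. Under the assumptions of [5], we prove that:

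(a) Approximating an optimal cost to within $1/2$ is as hard as PosSLP, the problem of deciding whether an integer given by an arithmetic circuit is positive. This is so even if only one cost is negative and all optimal costs lie in $[-3,3]$.

(b) For coefficients of bounded size and bounded common denominator, three quantities are each $2^{2^{n+O(\log n)}}$ in the worst case. They are the magnitude of the optimal cost, the expected length of an optimal path, and the number of successive approximation steps needed for unit accuracy from the zero vector. Even with bounded optimal costs, the number of steps can be doubly exponential, and every nearly optimal stationary policy can require exponentially many significant digits.

(c) If the costs have one sign, or the control sets are finite, or all stationary policies are proper, the three quantities in (b) are singly exponential in a polynomial of the input length. In these cases an $\epsilon$-optimal proper policy, and the optimal costs to within $\epsilon$, can be found in time polynomial in the input length and $\log(1/\epsilon)$.

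The cases in (c) correspond to the theories that preceded [5]. Eaton and Zadeh [9] treated positive costs, and Kushner [17] extended their analysis to compact control sets. Veinott [20] treated problems in which all policies are proper. Signed costs with finite control sets appear in [4]. That case is solvable by linear programming, even under weaker assumptions [3], [13]. Thus the difficulty arises exactly at the level of generality first reached in [5]. Convergence estimates for finite control sets were given by Bonet [7] and E. A. Hansen [14], and Akian, Gaubert and Nussbaum [1] give general criteria for geometric convergence of nonexpansive mappings. Our Proposition 3 uses a standard argument for concave monotone mappings (see Du [8]); we include it for its explicit constants.

The closest lower bounds that we know concern other models. Tarasov and Vyalyi [19] reduced PosSLP to exact semidefinite feasibility. Etessami and Yannakakis [10] proved PosSLP-hardness of approximation for recursive Markov chains, which have infinitely many states. We borrow from these papers the devices of representing a number by a pair of quantities and of keeping a common scale in each layer of a circuit. Asadi and Chatterjee, as reported in [18, §5], proved PosSLP-hardness of an exact threshold question for two-player concurrent reachability games. For such games, value iteration can take doubly exponential time [15], and algebraic separation bounds are a standard tool [16]. Nearly optimal strategies for them nevertheless have short floating-point descriptions [11]. Our hardness result has one controller, finitely many states and a constant error tolerance, and in our setting short floating-point descriptions need not exist. Both of our constructions use a gain that is linear in the control against a termination probability that is quadratic, as in the classical blackmailer example (see [21]).

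Result (a) is a reduction from PosSLP; we do not claim NP-hardness. We prove a converse reduction only for problems whose cycles all pass through one state, a class that contains our hard instances.

**2. Problem formulation.** The states are $1,\dots,n$, and state 1 is the destination. A control $u\in U(i)$ at state $i$ costs $c_i(u)$ and leads to state $j$ with probability $p_{ij}(u)$. A stationary policy $\mu$ has transition matrix $P(\mu)$, one-stage cost vector $c(\mu)$, and total cost vector $x(\mu)$. The optimal cost vector is $x^*$. The assumptions of [5] are as follows.

*Assumption 1.* The destination is absorbing and has zero cost. Some stationary policy is proper. For every improper $\mu$, some coordinate of $\sum_{k<N}P(\mu)^kc(\mu)$ tends to $+\infty$ with $N$.

*Assumption 2.* Each $U(i)$ is a compact metric space, on which $c_i$ is lower semicontinuous and each $p_{ij}$ is continuous.

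Let $X=\{x\in\Re^n\mid x_1=0\}$, let $e=(0,1,\dots,1)$, and let $\|\cdot\|$ be the maximum norm. For $x\in X$, define the *reduced costs* and the dynamic programming mapping by

$$r_i(u;x)=c_i(u)+\sum_jp_{ij}(u)x_j-x_i,\qquad [T(x)]_i=x_i+\min_{u\in U(i)}r_i(u;x).$$

The mapping $T$ is monotone, concave and nonexpansive, and

$$T(x-\lambda e)\ge T(x)-\lambda e,\qquad\lambda\ge0. \tag{1}$$

If $r(\mu;x)$ denotes the vector of reduced costs under $\mu$, then by telescoping

$$\sum_{k<N}P(\mu)^kc(\mu)=\sum_{k<N}P(\mu)^kr(\mu;x)+x-P(\mu)^Nx. \tag{2}$$

We use the following facts from [5, Proposition 2 and Lemma 1]. Under Assumptions 1 and 2, $x^*$ is the only fixed point of $T$ in $X$, and $T^k(x)\to x^*$ for all $x\in X$. A stationary policy is optimal exactly when $r(\mu;x^*)=0$, and it is then proper. By monotonicity it follows that

$$x\le T(x)\ \Rightarrow\ x\le x^*,\qquad\qquad x\ge T(x)\ \Rightarrow\ T(x)\ge x^*. \tag{3}$$

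A problem is *quadratic* if each $U(i)$ is a finite disjoint union of copies of $[0,1]$, called *pieces*, on each of which $c_i$ and the $p_{ij}$ are rational polynomials of degree at most two. A single control is represented by a piece with constant data, so finite control sets are included. Assumption 2 holds automatically. For rational $x$, we can compute $T(x)$ and the minimizing controls exactly in polynomial time.

We write $L$ for the length of the input. We write $W$ for a positive integer such that all coefficients are multiples of $1/W$ and have magnitude at most $W$. One can always take $\log W=O(L)$.

Our lower bounds use a small subclass. At a *toss state*, the controller selects the bias $u\in[0,1]$ of a coin, which is then tossed twice. The next state is determined by the number of heads, so there are three successors, with probabilities

$$u^2,\qquad 2u(1-u),\qquad(1-u)^2.$$

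In a *two-toss problem*, every state is either uncontrolled or a toss state, and costs do not depend on the control.

A *straight-line program* defines integers $v_0=1,v_1,\dots,v_\ell$, each of which after the first is the sum, difference or product of two earlier ones. PosSLP asks whether $v_\ell>0$. Allender et al. [2] showed that, for binary inputs, polynomial time with a PosSLP oracle equals polynomial time with exact unit-cost real arithmetic and rational constants. We know of no polynomial-time algorithm for PosSLP, nor of a proof that it belongs to NP.

**3. Main results.** We begin with the hardness of approximation.

PROPOSITION 1. (a) *From a straight-line program, one can construct in polynomial time a two-toss problem that satisfies Assumptions 1 and 2, such that*

$$x_2^*=0\ \text{ if } v_\ell>0,\qquad x_2^*\le-3/2\ \text{ otherwise.}$$

*All costs lie in $[-1,1]$, only one state has negative cost, and $\|x^*\|\le3$. Every cycle of possible transitions, except the loop at the destination, passes through state 2.*

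(b) *The same vector $x^*$ is obtained, under Assumptions 1 and 2, from a problem in which each controlled state has a half-disc as its control set and transition probabilities affine in the control.*

(c) *Deciding whether a two-toss problem satisfies Assumption 1 is PosSLP-hard.*

(d) *For quadratic problems satisfying Assumption 1 and the cycle condition in* (a), *and for rational $\theta$, one can decide whether $x_2^*\ge\theta$ in polynomial time with a PosSLP oracle.*

PROOF. We use three lemmas. The first realizes a certain binary operation by an acyclic problem with nonnegative costs. The second simulates arithmetic with this operation. The third closes a loop that turns the sign of an extremely small number into a constant difference in optimal cost.

The obstacle is that dynamic programming is monotone, so one computed cost cannot be subtracted from another. We therefore carry each number together with its reciprocal, and use the duality between arithmetic and harmonic means familiar from series and parallel circuits. For $s,t\in[-\frac12,\frac12]$, define $z(t)$ and $s\oplus t$ by

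$$z(t)=\frac{1+t}{1-t},\qquad z(s\oplus t)=\frac{z(s)+z(t)}2.$$

Then $z(-t)=1/z(t)$, and $s\oplus t$ lies between $s$ and $t$. Direct calculation gives

$$s\oplus t=\frac{s+t}2+\frac{(s-t)^2}{2(2-s-t)},\qquad t\oplus t=t,\qquad t\oplus(-t)=t^2. \tag{4}$$

A *scheme* is a finite sequence of lists of numbers, called layers. Layer 0 consists of $\frac12,0,-\frac12$. Each later layer consists of pairs $\pm(s\oplus t)$, where $s$ and $t$ are specified entries of the preceding layer. A scheme is described by these references, not by the values of its entries.

Introduce an exit state, numbered 3, and one state for each entry of the scheme:

- The state for an entry $t$ of layer 0 costs $z(t)/8$ and moves to state 3.
- The state for $s\oplus t$ is uncontrolled and has zero cost. It moves to the states for $s$ and $t$ with probability $1/4$ each, and to state 3 with probability $1/2$.
- The state for $-(s\oplus t)$ is a toss state with zero cost. Two heads lead to the state for $-s$, no heads to the state for $-t$, and one head to state 3.

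Put $\sigma_h=2^{-h-3}$.

LEMMA 1. *Let $y_3=0$, and let $y_i=\sigma_hz(t)$ when $i$ is the state for an entry $t$ of layer $h$. Then, at each state of the scheme,*

$$y_i=\min_u\Big[c_i(u)+\sum_jp_{ij}(u)y_j\Big].$$

*Thus $y_i$ is the least expected cost of reaching state 3 from $i$.*

PROOF. This is immediate at the uncontrolled states. For $a,b>0$ we have

$$u^2a+(1-u)^2b=\frac{ab}{a+b}+(a+b)\Big(u-\frac b{a+b}\Big)^2. \tag{5}$$

At a toss state of layer $h$, take $a=\sigma_{h-1}/z(s)$ and $b=\sigma_{h-1}/z(t)$. The minimum is $\sigma_{h-1}/(z(s)+z(t))=\sigma_hz(-(s\oplus t))$. Q.E.D.

LEMMA 2. *From a straight-line program with $\ell\ge1$ and $v_\ell\ne0$, one can construct in polynomial time a scheme whose last layer has a designated entry $t$ with $0<|t|\le1/7$ and with the sign of $v_\ell$.*

PROOF. Suppose $a,b,c,d$ are entries of one layer, of magnitude at most $\rho\le1/2$. By (4), three more layers suffice to form

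$$\pi(a,b)=(a\oplus b)^2\oplus\big(-(a\oplus(-b))^2\big),$$

and a fourth forms $\pi(a,b)\oplus(\pm\pi(c,d))$. On arguments of magnitude at most $\rho$, the operation $\oplus$ differs from the arithmetic mean by at most $2\rho^2$. Hence $(a\oplus(\pm b))^2$ is within $4\rho^3$ of $(a\pm b)^2/4$. The last two layers have arguments of magnitude at most $\rho^2$, so each adds an error of at most $2\rho^4$. Therefore

$$\Big|\big(\pi(a,b)\oplus(\pm\pi(c,d))\big)-\frac{ab\pm cd}4\Big|\le6\rho^3. \tag{6}$$

Put $v_{-1}=0$ and $M=2^{2^\ell}$, so that $|v_j|\le M$ for all $j$. Define

$$s_0=2^{-2^{2\ell+3}},\qquad s_{k+1}=s_k^2/4,\qquad\eta_k=(200M^3)^ks_0.$$

Since $\ell(8+3\cdot2^\ell)+1\le2^{2\ell+3}$, we have $s_k\le\eta_k\le1/2$ for $k\le\ell$. In particular $2Ms_0\le1/200$. For $k=0,\dots,\ell$, we construct a layer with entries $t_{-1},\dots,t_k$ satisfying

$$|t_j-s_kv_j|\le\eta_ks_k. \tag{7}$$

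For $k=0$, square the entries $0$ and $1/2$ repeatedly, $2\ell+3$ times.

Suppose (7) holds for some $k<\ell$. Each of $v_{-1},\dots,v_{k+1}$ has the form $v_av_b\pm v_cv_d$ with indices at most $k$, because $0$ and $1$ are available. Approximate it by $\pi(t_a,t_b)\oplus(\pm\pi(t_c,t_d))$. From (7),

$$|t_j|\le2Ms_k,\qquad|t_at_b-s_k^2v_av_b|\le3M\eta_ks_k^2.$$

By (6), the new error is at most

$$\tfrac32M\eta_ks_k^2+48M^3s_k^3=(6M\eta_k+192M^3s_k)s_{k+1}\le\eta_{k+1}s_{k+1}.$$

This completes the induction, using $O(\ell^2)$ entries in all. At $k=\ell$, take $t=t_\ell$. Since $|v_\ell|\ge1$ and $\eta_\ell\le1/2$, this entry has the sign of $v_\ell$. Its magnitude is at most $2Ms_0$. Q.E.D.

Now let $t$ be an entry of the last layer of any scheme, with $0<|t|\le1/7$. Append a layer consisting of $\pm(t\oplus t)=\pm t$ and $\pm(t\oplus(-t))=\pm t^2$. Let $D$ be its index, and put $\sigma=\sigma_D$. Complete the problem with the destination and the following three states:

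- State 2 is a toss state with zero cost. Two heads lead to the destination, one head to the state for $t$ in layer $D$, and no heads to state 4.
- State 3 costs $-\sigma$ and moves to state 2.
- State 4 has zero cost. It moves to the state for $t^2$ in layer $D$ with probability $\sigma$, and otherwise to state 2.

LEMMA 3. *This problem satisfies Assumption 1, and $\|x^*\|\le3$. If $t>0$, then $x_2^*=0$. If $t<0$, then $x_2^*=-2z(t)\le-3/2$.*

PROOF. Put

$$\delta=\sigma(z(t)-1)=\frac{2\sigma t}{1-t},\qquad\gamma=\sigma^2(z(t^2)-1)=\frac{2\sigma^2t^2}{1-t^2}>0.$$

Define $\phi_1=\phi_2=0$, $\phi_4=\gamma$, and $\phi_i=y_i-\sigma$ at all other states. Then $\|\phi\|\le3/8$. By Lemma 1 and the definitions of states 3 and 4, we have $\min_ur_i(u;\phi)=0$ for $i\ne2$, while

$$r_2(u;\phi)=2u(1-u)\delta+(1-u)^2\gamma. \tag{8}$$

From any state $i>2$, state 2 is reached within $D+3$ steps. A stationary policy is therefore improper exactly when it uses $u=0$ at state 2. Its reduced costs are then nonnegative, and equal to $\gamma$ at each visit to state 2. By (2), its cost is infinite. This proves Assumption 1.

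Only state 2 can enter the destination. Hence $\phi+\xi e$ is a fixed point of $T$ if and only if

$$\min_{0\le u\le1}\big[-\xi u^2+2u(1-u)\delta+(1-u)^2\gamma\big]=0.$$

If $t>0$, this holds with $\xi=0$. If $t<0$, take $\xi=-\delta^2/\gamma=-2z(t)$. The bracket then equals $(\delta u+\gamma(1-u))^2/\gamma$, which vanishes at $u=\gamma/(\gamma-\delta)\in(0,1)$. By uniqueness of the fixed point, $x^*=\phi+\xi e$ in both cases. Finally, $3/4\le z(t)<1$ for $-1/7\le t<0$. Q.E.D.

We can now prove the four parts of the proposition. For (a), extend the given program to compute $2v_\ell-1$. This integer is nonzero, and it is positive exactly when $v_\ell$ is. Apply Lemmas 2 and 3.

For (b), give each toss state the control set $\{(a,b)\mid a^2+b^2\le1,\ b\ge0\}$. Let it move to its two-head, one-head and no-head successors with probabilities $(1+a)/4$, $b/2$ and $(1-a)/4$, and stay in place otherwise. As $(a,b)$ traverses the semicircle, these three probabilities traverse the triples

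$$\frac{\big(u^2,\ 2u(1-u),\ (1-u)^2\big)}{2\big(u^2+(1-u)^2\big)},\qquad0\le u\le1.$$

Toss states have zero cost, so their reduced costs on the semicircle are positive multiples of the old ones. The half-disc is the convex hull of the semicircle. Hence the fixed points of $T$ are unchanged. A policy is improper exactly when it uses $(-1,0)$ at state 2. That state is then recurrent and has reduced cost $\gamma/2$ with respect to $\phi$, so Assumption 1 follows from (2) as before.

For (c), redirect state 4 to the state for $t$ instead of $t^2$, so that $\sigma\delta$ takes the place of $\gamma$. If $t>0$, Assumption 1 holds by the same proof. If $t<0$, use $u=0$ at state 2 and minimizing controls elsewhere. This improper policy has nonpositive reduced costs. By (2), its partial costs are bounded above, and Assumption 1 fails.

For (d), set $x_1=0$ and $x_2=\theta$. Determine the remaining coordinates from $x_i=[T(x)]_i$ in reverse topological order. By (3), $x_2^*\ge\theta$ if $[T(x)]_2\ge\theta$, and $x_2^*<\theta$ otherwise. The computation takes polynomially many rational operations and comparisons. If numerators and denominators are kept as straight-line programs, the oracle decides each comparison. Q.E.D.

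The next bounds require no assumption about PosSLP.

PROPOSITION 2. (a) *For each $n\ge3$ there is an $n$-state two-toss problem with $W=4$, satisfying Assumptions 1 and 2, for which $x_2^*\le-2^{2^{n-2}}$. The optimal policy takes at least $2^{2^{n-2}-2}$ expected steps from state 2, and $\|T^k(0)-x^*\|\le1$ requires $k\ge2^{2^{n-2}-2}$.*

(b) *For each $m\ge6$ there is a two-toss problem with $2m+11$ states, satisfying Assumptions 1 and 2, with $\log W=O(m)$, costs in $[-1,1]$ and $\|x^*\|\le3$, such that*

$$\|T^k(0)-x^*\|\ge1\quad\text{for all }k\le2^{2^m}.$$

*Moreover, there is a state at which every stationary policy with $x_2(\mu)\le x_2^*+1$ uses a control in $[\frac14,\frac34]$ that is either irrational or has denominator at least $2^{2^{m-3}}$.*

PROOF. (a) For $2\le i<n$, let $i$ be a toss state of cost 1. Two heads lead to $i-1$, one head to $i+1$, and no heads to $i$. State $n$ costs $-4$ and moves to $n-1$. A policy is proper if all its controls are positive. Otherwise some state is absorbing with cost 1 per stage. Thus Assumption 1 holds.

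Define $G_n=4$ and $G_i=G_{i+1}^2-2G_{i+1}$, and let $x\in X$ satisfy $x_{i-1}-x_i=G_i$. Bellman's equation holds at state $n$. For $2\le i<n$,

$$r_i(u;x)=1+u^2G_i-2u(1-u)G_{i+1}=(1-uG_{i+1})^2.$$

Since $G_{i+1}\ge4$, the minimum is zero, and so $x=x^*$. Also $G_i-2\ge(G_{i+1}-2)^2$, whence $-x_2^*=G_2\ge2+2^{2^{n-2}}$. The other two claims follow because no stage costs less than $-4$.

(b) Take the scheme whose layer $h$, for $1\le h\le m$, consists of $\pm t_h$, where $t_0=1/2$ and

$$t_h=(-t_{h-1})\oplus t_{h-1}=2^{-2^h}.$$

Apply Lemma 3 with $t=-t_m$. Then $x_2^*\le-3/2$ and $|\delta|\le\sigma_mt_m\le t_m/8$. By (8), $T(\phi)\ge\phi-|\delta|e$. Since $0\ge\phi-\frac38e$, monotonicity and (1) give

$$[T^k(0)]_2\ge-\tfrac38-k|\delta|\ge-\tfrac12\qquad\text{for }k\le1/t_m.$$

Now suppose $x_2(\mu)\le x_2^*+1<0$. Let $u_h$ be the control used at the state for $-t_h$ in layer $h$. Let $\Delta_h\ge0$ be the amount by which the cost of reaching state 3 from there under $\mu$ exceeds its minimum.

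The expected cost of returning to state 2 is at least $\gamma>0$ from state 4. From the one-head successor of state 2, it equals $\delta+\Delta_m/2$. The latter must be negative, so $\Delta_m<2\sigma_mt_m$. By (5),

$$\Delta_h\ge2\sigma_m(u_h-u_h^*)^2+(1-u_h)^2\Delta_{h-1},\qquad u_h^*=\frac1{1+z(t_{h-1})^2}\le\frac12.$$

Put $Q=2^{2^{m-4}}\ge16$, so that $t_m=Q^{-16}$. Suppose $h\ge m-3$ and $\Delta_h\le2\sigma_m16^{m-h}t_m$. Then $|u_h-u_h^*|\le64Q^{-8}$. Consequently $u_h\le3/4$ and $\Delta_{h-1}\le16\Delta_h$. Descending from $h=m$ to $h=m-3$, we obtain

$$\Big|u_{m-3}-\frac{(Q-1)^2}{2(Q^2+1)}\Big|\le64Q^{-8}.$$

In particular $u_{m-3}\in[\frac14,\frac34]$. The displayed fraction is in lowest terms, because $Q$ is even and $(Q-1)^2=(Q^2+1)-2Q$. Any different fraction with denominator $q$ is at distance at least $1/(2(Q^2+1)q)$ from it, which forces $q\ge Q^6/256$. In either case the denominator is at least $Q^2=2^{2^{m-3}}$. Q.E.D.

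The control in part (b) is bounded away from 0 and 1, so floating-point notation does not shorten it.

**4. Constructing a nearly optimal proper policy.** We now show that Proposition 2(a) is essentially sharp, and that both propositions need all three features of the model. We call $K\ge1$ a *condition bound* if $\|x^*\|\le K$ and there is a vector $\psi\in X$ with

$$\|\psi\|\le K,\qquad T(\psi)\ge\psi+e/K. \tag{9}$$

Any number larger than a condition bound is also one. The following lemma supplies such bounds.

LEMMA 4. *Let Assumptions 1 and 2 hold, and let $\phi\in X$ satisfy $\phi\le T(\phi)$. For $i\in S\subset\{2,\dots,n\}$, define*

$$\kappa(i,S)=\min_{u\in U(i)}\Big[r_i(u;\phi)+\sum_{j\notin S}p_{ij}(u)\Big].$$

(a) *Every nonempty $S$ contains a state $i$ with $\kappa(i,S)>0$.*

(b) *Suppose $0<\kappa\le1$ and every nonempty $S$ contains a state $i$ with $\kappa(i,S)\ge\kappa$. Then some $\psi\in X$ satisfies $\|\psi-\phi\|\le1$ and $T(\psi)\ge\psi+(\kappa/2)^ne$.*

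PROOF. (a) Otherwise there are controls on $S$ that have zero reduced cost and never leave $S$. Use these on $S$, and use a proper policy elsewhere. The resulting policy is improper, and it reaches $S\cup\{1\}$ in finite expected time. By (2), its partial costs are bounded from every state, contrary to Assumption 1.

(b) Put $i_0=1$ and $S_1=\{2,\dots,n\}$. Successively choose $i_k\in S_k$ with $\kappa(i_k,S_k)\ge\kappa$, and put $S_{k+1}=S_k\setminus\{i_k\}$. With $\theta=\kappa/2$, define $\psi_{i_k}=\phi_{i_k}-1+\theta^k$. If a control $u$ at $i_k$, $k\ge1$, leaves $S_k$ with probability $q$, then

$$r_{i_k}(u;\psi)\ge r_{i_k}(u;\phi)+q\theta^{k-1}-\theta^k\ge\theta^{k-1}(\kappa-\theta)=\theta^k.\qquad\text{Q.E.D.}$$

PROPOSITION 3. *Let Assumptions 1 and 2 hold. A condition bound exists, and for every condition bound $K$:*

(a) *If $x\in X$ and $\|x\|\le K$, then $\|T^k(x)-x^*\|\le4K\big(1-\frac1{4K^2}\big)^k$.*

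(b) *Every optimal stationary policy reaches the destination in at most $2K^2$ expected steps.*

(c) *Suppose the problem is quadratic and $K$ is given. Then $x^*$ can be computed to within $\epsilon$, and a proper policy with $\|x(\mu)-x^*\|\le\epsilon$ can be found, in time polynomial in $L$, $\log K$ and $\log(1/\epsilon)$.*

PROOF. Existence follows from Lemma 4 with $\phi=x^*$. Let $\psi$ satisfy (9). By (3), $\psi\le x^*$.

(a) Put $w=x^*-\psi+2Ke$ and $\beta=1-1/(4K^2)$. Then $2Ke\le w\le4Ke$, and (1) gives

$$T(x^*-w)\ge x^*-w+e/K\ge x^*-\beta w.$$

For $0\le\lambda\le1$, two applications of concavity yield

$$T(x^*-\lambda w)\ge x^*-\lambda\beta w,\qquad T(x^*+\lambda w)\le2x^*-T(x^*-\lambda w)\le x^*+\lambda\beta w.$$

Since $x^*-w\le x\le x^*+w$, induction and monotonicity place $T^k(x)$ between $x^*-\beta^kw$ and $x^*+\beta^kw$.

(b) Put $v=x^*-\psi$, so that $0\le v\le2Ke$. Suppose $r(\mu;x^*)\le\alpha e$ with $0\le\alpha<1/K$. Then

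$$v-P(\mu)v=r(\mu;\psi)-r(\mu;x^*)\ge(1/K-\alpha)e.$$

Multiplying by $P(\mu)^k$ and summing, we find that $\mu$ is proper and that its expected number of steps is at most

$$2K/(1/K-\alpha). \tag{10}$$

For an optimal policy, take $\alpha=0$.

(c) The convex set $C=\{x\in X\mid x\le T(x),\ \|x\|\le2K\}$ has greatest element $x^*$. It contains the ball in $X$ of radius $1/(2K)$ about $\psi$. Minimizing the reduced costs gives a polynomial-time separation oracle for $C$.

For a convex body with such an oracle and with known inner and outer radii, the ellipsoid method [12] maximizes a linear function to within $\eta$, both in value and in distance from the body. Its running time is polynomial in the input length and in the binary lengths of the radii and of $\eta$. Applied to $\sum_ix_i$, it returns $y\in X$ with

$$y\le x^*+\eta e,\qquad\sum_iy_i\ge\sum_ix_i^*-\eta.$$

Hence $\|y-x^*\|\le n\eta$. A policy $\mu$ attaining the minimum in $T(y)$ has $r(\mu;x^*)\le2n\eta e$. If $n\eta\le1/(4K)$, then (10) shows that $\mu$ is proper and takes at most $4K^2$ expected steps. By (2), $\|x(\mu)-x^*\|\le8K^2n\eta$. It suffices to take $\eta=\min\{\epsilon,1\}/(8nK^2)$. Q.E.D.

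It remains to estimate $K$. The constants implicit in the next statement are absolute.

PROPOSITION 4. *Consider a quadratic problem satisfying Assumption 1.*

(a) *There is a condition bound $K=(nW)^{O(n^2)}$ if any one of the following holds: all stationary policies are proper; the costs are all nonnegative or all nonpositive; the data are affine on each piece, as they are for finite control sets.*

(b) *Suppose that, under every stationary policy, every recurrent class other than $\{1\}$ has average cost at least $g\in(0,1]$. Then there is a condition bound $K=\big(nW(1+\|x^*\|)/g\big)^{O(n)}$.*

(c) *In all cases there is a condition bound $K=(nW)^{O(n^22^n)}$.*

PROOF. The minimum of $au^2+bu+c$ on $[0,1]$ is one of the numbers

$$c,\qquad a+b+c,\qquad(4ac-b^2)/(4a). \tag{11}$$

If the coefficients are multiples of $1/W$ of magnitude at most $(n+1)W$, a positive minimum is therefore at least $\kappa_0=1/(4(n+1)W^3)$. Note also that $|c_i(u)|\le3W$.

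(a) Suppose all stationary policies are proper. Apply Lemma 4 to the problem with the same transitions and zero costs, taking $\phi=0$ and $\kappa=\kappa_0$. This gives $w\in X$ with $\|w\|\le1$ and

$$\sum_jp_{ij}(u)w_j-w_i\ge(\kappa_0/2)^n\qquad\text{for all }i\ne1\text{ and all }u.$$

The vector $\psi=(3W+1)(2/\kappa_0)^nw$ satisfies $T(\psi)\ge\psi+e$ and $T(-\psi)\le-\psi$. By (3), $\psi\le x^*\le-\psi$, which gives the bound. This case includes nonpositive costs, for which Assumption 1 rules out improper policies.

For nonnegative costs, apply Lemma 4 with $\phi=0$ and $\kappa=\kappa_0$. We must still bound $x^*$. Take a proper policy and a spanning tree of its positive-probability transitions, directed toward state 1. A nonzero quadratic cannot vanish at all of $0,\frac12,1$. We can therefore change the controls so that every tree transition has probability at least $1/(4W)$. The resulting policy takes at most $n(4W)^n$ expected steps, so $0\le x^*\le3Wn(4W)^ne$.

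For affine data, some optimal policy uses only endpoints of pieces. By Cramer's rule, the coordinates of $x^*$ have magnitude and common denominator at most $(nW)^{O(n)}$. With $\phi=x^*$, each $\kappa(i,S)$ is attained at an endpoint, so it is either zero or at least $(nW)^{-O(n)}$. Lemma 4 gives the bound.

(b) Let $q$ be a nonzero polynomial of degree at most two, with coefficients that are multiples of $1/W$. Suppose it is nonnegative on $[0,1]$ and has a nonempty set $Z$ of zeros there. We claim that

$$q(u)\ge\operatorname{dist}(u,Z)^2/W,\qquad0\le u\le1. \tag{12}$$

An interior zero is a double zero, and (12) is then clear. If $q(0)=0$, then $q(u)=q'(0)u(1-u)+q(1)u^2$. Both coefficients are nonnegative multiples of $1/W$, and (12) follows by considering $q(1)>0$ and $q(1)=0$ separately. A zero at 1 is treated symmetrically.

Take $\phi=x^*$ and $\kappa\le\kappa_0$. Suppose some nonempty $S$ has $\kappa(i,S)<\kappa$ for all $i\in S$, and let $u_i$ attain $\kappa(i,S)$. On the piece containing $u_i$, the probability of leaving $S$ has minimum below $\kappa_0$, so this minimum is zero. By (12), the probability vanishes at some $u_i'$ within $\sqrt{W\kappa}$ of $u_i$. Therefore

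$$r_i(u_i';x^*)\le\kappa+3W(1+n\|x^*\|)\sqrt{W\kappa}.$$

A policy that uses the controls $u_i'$ has a recurrent class in $S$. By (2), the average cost of that class is at most the right side. For a suitable $\kappa=\big(g/(nW(1+\|x^*\|))\big)^{O(1)}$, the right side is less than $g$, which is a contradiction. Lemma 4(b) applies with this $\kappa$.

(c) We need a separation bound of a standard type. The appendix gives a proof with the dependence on dimension that we require.

LEMMA 5. *Let $f_0,f_1,\dots,f_N$ be integer polynomials of degree at most two in $N$ variables. Suppose the absolute values of the coefficients of each sum to at most $\Lambda$, where $\Lambda\ge1$. Let $\xi\in\Re^N$ be a common zero of $f_1,\dots,f_N$ at which their Jacobian is nonsingular. Put $D=(N+1)2^{N+1}$. Then either $f_0(\xi)=0$ or*

$$(4\Lambda)^{-D}\le|f_0(\xi)|\le(4\Lambda)^D.$$

For each $i\ge2$, choose a piece containing an optimal control. On this piece write

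$$Wr_i(u;x)=a(x)u^2+b(x)u+c(x),$$

where $a,b,c$ are affine in $x_2,\dots,x_n$ with integer coefficients. If an endpoint of the piece is optimal, call it $u_i$ and associate with $i$ the polynomial $Wr_i(u_i;x)$. Otherwise $a(x^*)>0$, the optimal control $u_i$ is a double root, and we associate with $i$ the polynomial $4ac-b^2$. In the second case $b=-2au_i$ and $c=au_i^2$ at $x^*$, so the gradient of this polynomial there is

$$4a(x^*)\big(u_i^2\nabla a+u_i\nabla b+\nabla c\big).$$

These $n-1$ polynomials vanish at $x^*$. Up to positive row factors, their Jacobian is the restriction of $P(\mu)-I$ to states $2,\dots,n$, where $\mu(i)=u_i$. This policy is optimal and hence proper, so the Jacobian is nonsingular.

Apply Lemma 5 with $N=n-1$ and $\Lambda=(nW)^{O(1)}$, and put $R=(4\Lambda)^{n2^n}$. Taking $f_0=x_i$ gives $\|x^*\|\le R$. With $\phi=x^*$, (11) expresses each $\kappa(i,S)$ as a ratio of the values at $x^*$ of two polynomials that may serve as $f_0$. Each positive $\kappa(i,S)$ is therefore at least $R^{-2}$. By Lemma 4, $(2R^2)^n$ is a condition bound. Q.E.D.

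Propositions 3 and 4(a) prove result (c) of the introduction. Propositions 2, 3 and 4(c) prove result (b): for each fixed $W$ divisible by 4, the iterated logarithm $\log_2\log_2$ of each of the three worst-case quantities lies between $n-O(1)$ and $n+O(\log n)$.

Proposition 4(b) shows that our two constructions exhibit the only two sources of doubly exponential behavior in quadratic problems. Either the optimal cost is doubly exponentially large, as in Proposition 2(a), or some improper policy accumulates its infinite cost at a doubly exponentially small rate, as in Proposition 2(b).

**Appendix: Proof of Lemma 5.** We follow the classical method of constructing an algebraic relation among $N+1$ polynomials in $N$ variables. We use Siegel's lemma [6, §2.9]: a system of $E$ homogeneous linear equations in $V>E$ unknowns, with integer coefficients of magnitude at most $A$, where $A\ge1$, has a nonzero integer solution with entries of magnitude at most $(VA)^{E/(V-E)}$.

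We seek a nonzero polynomial $F$ of degree at most $D$ such that $F(f_0,\dots,f_N)$ vanishes identically. The numbers of unknown coefficients and of equations are

$$V=\binom{D+N+1}{N+1}\ge2^{N+1}\binom{D+N}N,\qquad E=\binom{2D+N}N\le2^N\binom{D+N}N.$$

The equations have coefficients of magnitude at most $\Lambda^D$. Since $V\ge2E$, such an $F$ exists with integer coefficients of magnitude at most $H=V\Lambda^D$. As $V<2^{D+N+1}\le4^D$, we have $1+H\le(4\Lambda)^D$.

Write $F(y_0,y)=\sum_\alpha y^\alpha F_\alpha(y_0)$, where $y\in\Re^N$. Let $k$ be the least $|\alpha|$ for which $F_\alpha\ne0$, and fix $w\in\Re^N$. By the inverse function theorem, for small $\epsilon$ there are points $\xi_\epsilon$, tending to $\xi$ as $\epsilon\to0$, at which $(f_1,\dots,f_N)=\epsilon w$. Divide the identity $F(f_0(\xi_\epsilon),\epsilon w)=0$ by $\epsilon^k$ and let $\epsilon\to0$. This gives

$$\sum_{|\alpha|=k}w^\alpha F_\alpha(f_0(\xi))=0.$$

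Since $w$ is arbitrary, $f_0(\xi)$ is a root of every $F_\alpha$ with $|\alpha|=k$. One of these is a nonzero integer polynomial with coefficients of magnitude at most $H$. By Cauchy's bound, its nonzero roots have modulus between $1/(1+H)$ and $1+H$. Q.E.D.
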